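\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}

\title{Hessian Spectra and Conditioning in Deep Kolmogorov-Arnold Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kolmogorov-Arnold Networks (KANs) are believed to be easy to train on fine
spline grids.  The supporting theorem, due to Wang, Siegel, Liu, and Hou,
bounds the condition number of the least-squares Hessian independently of the
grid size~$G$.  It covers a single layer, where the model is linear.  We
resolve whether it extends to deep networks of fixed width, working with the
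Gauss-Newton matrix, which is the Hessian at zero residual.

The bulk of the spectrum behaves as in one layer.  It converges to an explicit
law, and edge errors of all high frequencies follow one learning curve up to a
bounded change of time scale.  The condition number, however, diverges
polynomially for generic networks with $d\ge3$ inputs and hidden widths
above~$d$.  With increasing edge functions it has order $G^{d-1}$ for two
layers, and order $G^{d+3}$ for deeper networks of width $2d+1$ when $d\ge4$.
We find the exponent for all such widths when $d$ is large relative to the
spline degree, and up to a width-independent constant otherwise.  From three
layers on, no preconditioner that treats edges separately removes the growth.
A banded preconditioner that couples the edges leaving each node does.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Near a least-squares solution, gradient descent removes each component of the
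error at a rate set by an eigenvalue of the Hessian.  In a multilayer
perceptron the small eigenvalues belong to high frequencies, an effect known as
spectral bias~\cite{rahaman,hong}.  Kolmogorov-Arnold Networks (KANs) put a
trainable spline on every edge and gain accuracy by refining the spline
grid~\cite{liu}.  The usefulness of refinement depends on what it does to the
Hessian.

Wang, Siegel, Liu, and Hou~\cite{wang} answered this for one layer.  With $d$
inputs and one output, after $d-1$ null directions are removed, the condition
number is $O(d)$ for every grid size~$G$.  They expected KANs to learn all
frequencies at similar rates and supported this by experiments.  Their proof
uses the linearity of a single layer and leaves the deep case open.

With depth, frequency bias and conditioning have different answers.  Both are
governed by one matrix per node.  Let $h_p$ be the value of node~$p$, and let
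$W_p$ be the gradient of the output with respect to the next layer.  Define
$M_p$ by
\begin{equation}
\label{eq:M}
\int_B M_p(z)\,dz=\E\bigl[W_pW_p^\top\mathbf 1\{h_p\in B\}\bigr].
\end{equation}
An error on the edges leaving~$p$, located near the value~$z$, is learned at
rates given by the eigenvalues of $M_p(z)$.  Its frequency changes these rates
by a bounded factor.

At the ends of the range of a hidden node, $M_p$ degenerates for two reasons.
Few inputs reach those values, and $W_p$ is nearly constant on the inputs that
do, so the outgoing edges become hard to tell apart.  The first effect grows
with dimension and the second with width.  Table~\ref{tab:rates} gives the
resulting orders in some basic cases.

\begin{table}[t]
\centering
\caption{Order of the condition number after a fixed number of eigenvalues is
removed.  The deep cases are for generic networks with increasing edge
functions, $d\ge3$ inputs, hidden width $m>d$, and spline degree~$k$.  Here $r$
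is the least integer with $\binom{d+r}{d}\ge m$.}
\label{tab:rates}
\begin{tabular}{@{}lll@{}}
\toprule
Layers & Further restriction & Order\\
\midrule
$1$ & none & $1$~\cite{wang}\\
$2$ & none & $G^{d-1}$\\
$\ge3$ & $d+2\le m\le\binom{d+1}{2}$ & $G^{d+3}$\\
$\ge3$ & $d\ge2k+3$ & $G^{d-1+2r}$\\
\bottomrule
\end{tabular}
\end{table}

\paragraph*{Contributions}
\begin{enumerate}
\item We compute the limiting eigenvalue distribution at any fixed depth and
width, together with the learning curves of oscillatory edge errors.
\item We show that the single-layer condition bound fails generically in deep
networks, and we express the growth exponent through a count of monomials.
\item We prove that a banded node-wise preconditioner restores the bound.  From
three layers on, no diagonal or edge-wise preconditioner can.
\end{enumerate}

\paragraph*{Outline}
Section~\ref{sec:bulk} sets up the model and treats the bulk of the spectrum.
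Section~\ref{sec:small} treats the small eigenvalues, and
Section~\ref{sec:precond} applies the results to preconditioning.  Related work
and remaining questions appear in Section~\ref{sec:discussion}.  The appendices
prove the decoupling theorem and the genericity of our hypotheses.

\section{Hessian Geometry of Deep KANs}
\label{sec:bulk}

We group the spline coefficients by the node that their edge leaves.  Each
diagonal block of the Hessian is then a spline Gram matrix with a matrix
weight.  The other blocks do not affect the limiting spectrum.

\subsection{Node blocks}

Fix widths $n_0=d\ge2,n_1,\ldots,n_L=1$, and let the input be uniform on
$\Omega=[0,1]^d$.  The input nodes are the coordinates.  A node $q$ in layer
$\ell+1$ computes $h_q=\sum_p\phi_{qp}(h_p)$, summed over layer~$\ell$, with
$\phi_{qp}\in C^1(\R)$.  The output is~$f$.  Below, \emph{node} means an input
or hidden node, and $n_*$ is their number.  For $p$ in layer~$\ell$, put
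$m_p=n_{\ell+1}$, $I_p=h_p(\Omega)$, and
\[
W_p=(\partial f/\partial h_q)_{q\text{ in layer }\ell+1}\in\R^{m_p}.
\]
The network is \emph{transversal} if the gradients of any two distinct nodes
are linearly independent almost everywhere.  Each node then has a density, so
\eqref{eq:M} defines an integrable~$M_p$.

As in~\cite{wang}, each grid is uniform and fitted to the range of its node.
Let $\delta=|I_p|/G$ and $t_l=\min I_p+l\delta$.  Let $B_1,\ldots,B_{G+k}$ be
the B-splines of degree $k\ge1$, with $B_l$ supported on $[t_{l-k-1},t_l]$.  We
add the components of
\[
g_p=\sum_l\theta_{p,l}B_l,\qquad\theta_{p,l}\in\R^{m_p},
\]
to the edges leaving~$p$ and call the new output~$f_\theta$.  By the chain
rule, $f_\theta-f=\sum_pu_p+o(|\theta|)$, where $u_p=W_p\cdot g_p(h_p)$.  With
$\|\cdot\|$ the norm of $L^2(\Omega)$, define
\begin{align*}
\theta^\top H_G\theta&=\Bigl\|\sum_pu_p\Bigr\|^2,\\
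\theta^\top D_G\theta&=\sum_p\|u_p\|^2
=\sum_p\int_{I_p}g_p^\top M_p\,g_p\,dz .
\end{align*}
Thus $H_G$ is the Hessian of $\frac12\|f_\theta-f\|^2$ at $\theta=0$.  It is
also the Gauss-Newton matrix for any target and the Fisher matrix under unit
Gaussian noise.  The matrix $D_G$ is its block diagonal by nodes, and
$H_G\preceq n_*D_G$.  The formula for $D_G$ is a matrix form of the edge-block
Gram identity of Tavory and Feder~\cite{tavory}, whose effective edge measures
are the diagonal entries of~\eqref{eq:M}.

Eigenvalues are listed in increasing order.  Constants in $\lesssim$ and
$\asymp$ may depend on the network and on~$k$, but not on~$G$.  We use four
standard facts about a spline $g=\sum_l\theta_lB_l$~\cite{deboor}.
\begin{enumerate}
\item[(S1)] The $B_l$ are nonnegative and sum to one on~$I_p$.
\item[(S2)] The mean of $|g|^2$ over $[t_{l-1},t_l]$, or over its middle half,
is comparable to $\sum_{i=l}^{l+k}|\theta_i|^2$.
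\item[(S3)] The jump of $g^{(k)}$ at $t_l$ is
$\delta^{-k}(\Delta^{k+1}\theta)_l$, where $\Delta$ is the forward difference.
\item[(S4)] The matrix $\delta^{-1}\int_\R B_iB_l$ is banded Toeplitz.  Its
symbol $\sigma_k(\xi)$ lies in $[(2/\pi)^{2k+2},1]$.
\end{enumerate}

\subsection{The limiting spectrum}

Interactions between nodes are controlled by a change of variables.

\begin{lemma}[Joint densities]
\label{lem:density}
Let $e\in\{1,2\}$ and let $K\subset\R^d$ be compact.  Suppose that
$\R^e$-valued maps $\Phi^n$ converge to $\Phi$ in $C^1$ near~$K$, and that
$D\Phi$ has rank $e$ on~$K$.  Let $\chi^n$ be uniformly bounded, supported
in~$K$, and convergent in $L^1$ to~$\chi$.  For large~$n$, the images of
$\chi^n\,dx$ under $\Phi^n$ have uniformly bounded densities.  These converge
in $L^1$ and $L^2$ to the density of the image of $\chi\,dx$ under~$\Phi$.

In particular, if $e=2$, $w^n\to0$ weakly in $L^2(\R)$, and $\tilde w^n$ is
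bounded in $L^2(\R)$, then
\[
\int\chi^n\,w^n(\Phi^n_1)\,\tilde w^n(\Phi^n_2)\,dx\to0 .
\]
\end{lemma}

\begin{proof}
After a partition of unity, $d-e$ of the coordinates complete $\Phi$ to a
chart.  They also complete $\Phi^n$ for large~$n$, and the inverse charts
converge in~$C^1$.  The density is the integral of $\chi^n$, divided by the
absolute Jacobian, over the added coordinates.  It is therefore bounded, and it
converges when $\chi^n=\chi$ is continuous.  Taking images contracts the $L^1$
norm, which gives $L^1$ convergence in general.  Boundedness gives $L^2$
convergence.  The last integral pairs these densities with the weakly null
sequence $w^n\otimes\tilde w^n$.
\end{proof}

\begin{theorem}[Limit law]
\label{thm:law}
For a transversal network and every Lipschitz function~$\psi$,
\begin{multline}
\label{eq:law}
\lim_{G\to\infty}\frac1G\sum_i\psi\bigl(G\lambda_i(H_G)\bigr)\\
=\sum_p\int_{I_p}\int_{-\pi}^{\pi}
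\tr\psi\bigl(|I_p|\sigma_k(\xi)M_p(z)\bigr)\frac{d\xi\,dz}{2\pi|I_p|}.
\end{multline}
The edge functions may depend on~$G$, provided that they converge locally in
$C^1$ to those of a transversal network.
\end{theorem}

\begin{proof}
For symmetric matrices, $\sum_i|\lambda_i(A)-\lambda_i(A')|$ is at most the
trace norm of $A-A'$~\cite{bhatia}.  We may therefore make changes to $H_G$
that are small in trace norm.

Choose a compact $K\subset\Omega$ of measure at least $1-\eta$ on which all
pairs of gradients are independent.  By (S1), restricting the expectation to
$K$ changes $H_G$ by $O(\eta)$ in trace norm.  After this restriction,
Lemma~\ref{lem:density} bounds each entry between distinct nodes by
$O(G^{-2})$.  These blocks have Frobenius norm $O(G^{-1})$, hence trace norm
$O(G^{-1/2})$, and can be dropped.

By the same lemma, the weight in each remaining block is eventually within
$O(\eta)$ of $M_p$ in~$L^1$.  Replace it by a fixed step function within
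$\eta$ of~$M_p$, at a further cost $O(\eta)$.  Zero the $O(1)$ rows and columns
whose splines meet a step or an endpoint, at a cost $O(G^{-1})$.  By (S4), $G$
times the result is a direct sum of Toeplitz matrices tensored with constant
matrices.  Szeg\H{o}'s theorem says that the eigenvalues of a growing Toeplitz
section are distributed as the values of its symbol~\cite{szego}.  This gives
\eqref{eq:law} for the step functions.  Let $\eta\to0$.
\end{proof}

Write $\mu$ for the measure defined by the right side of~\eqref{eq:law}.  The
variable $\xi$ in that formula is the frequency of an edge error, as the next
result shows.

\subsection{Learning curves}

Fix a node~$p$ and frequencies $\xi_G\in[-\pi,\pi]$ with $\xi_G\to\xi$ and
$G|\xi_G|\to\infty$.  For bounded $v:I_p\to\R^{m_p}$, define the wave $\Pi_Gv$
as follows.  For $l\le G$, its coefficient $\theta_{p,l}$ is $e^{il\xi_G}$ times
the mean of $v$ over $[t_{l-1},t_l]$.  All other coefficients vanish.  Complex
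coefficients combine the sine and cosine waves.

\begin{proposition}[One curve for all high frequencies]
\label{prop:waves}
Suppose that the network is transversal and that its nodes have bounded
densities.  Let $\dot\theta=-GH_G\theta$ and $\theta(0)=\Pi_Gv$.  Then
\[
\theta(t)^*H_G\,\theta(t)\to\sigma_k(\xi)\,\mathcal E\bigl(\sigma_k(\xi)t\bigr),
\]
where $\mathcal E(t)=\int_{I_p}v^\top M_p\,e^{-2t|I_p|M_p}v\,dz$.
\end{proposition}

\begin{proof}
Use the norm $|\theta|/\sqrt G$.  Bounded densities and (S2) make $GH_G$
uniformly bounded.  Put $S=|I_p|\sigma_k(\xi)M_p$.  We claim that
\begin{equation}
\label{eq:intertwine}
GH_G\Pi_Gv-\Pi_G(Sv)\to0 .
\end{equation}

In the block of~$p$, this follows from (S4) when $v$ and $M_p$ are continuous.
On uniformly bounded pairs $(v,M_p)$, both terms are Lipschitz for the $L^2$
norm, uniformly in~$G$.  Approximation gives the general case.

In the block of $p'\ne p$, the norm is at most a constant times the $L^2$ norm
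of the image density of $W_{p'}u_p\,dx$ under~$h_{p'}$.  Take $K$ as in the
previous proof.  Since $u_p$ is bounded, the complement of $K$ contributes
$O(\sqrt\eta)$.  By Lemma~\ref{lem:density}, the contribution of $K$ is a fixed
Hilbert-Schmidt operator applied to~$g_p$.  Summation by parts and
$G|\xi_G|\to\infty$ show that $g_p\to0$ weakly, so this contribution vanishes
in the limit.  This proves~\eqref{eq:intertwine}.

Iteration extends \eqref{eq:intertwine} to polynomials in $GH_G$, and uniform
approximation extends it to $\lambda\mapsto\lambda e^{-2t\lambda}$.  Finally,
$G^{-1}(\Pi_Gv)^*\Pi_Gw\to|I_p|^{-1}\int v\cdot w$.
\end{proof}

Since $GH_G$ is bounded, one unit of time corresponds to $O(1)$ stable gradient
steps.  Also $\mathcal E(t)\to0$.  Any fixed fraction of such an error is thus
removed in a number of steps bounded independently of its frequency and of the
grid.

\section{Small Eigenvalues}
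\label{sec:small}

The limit law ignores any $o(G)$ eigenvalues, so it does not determine the
condition number.  For that we need the behavior of $M_p$ at the ends
of~$I_p$, and a comparison of $H_G$ with $D_G$ that remains valid there.  From
now on $d\ge3$, $L\ge2$, and the edge functions are smooth.

\subsection{Regular networks}

A point of $\Omega$ is \emph{critical} for a hidden node~$p$ if $h_p$ is
stationary along the open face containing it.  Its \emph{type} $j$ is the
dimension of that face.  Vertices are always critical, with type~$0$.

Center the coordinates at such a point.  Give weight $1/2$ to the $j$
coordinates along the face and weight $1$ to the others.  The \emph{order} of a
smooth function is the least weighted degree in its Taylor series.  Let
$\pi_j(s)$ count the monomials of weighted degree at most~$s$, and set
\begin{equation}
\label{eq:exponents}
\begin{aligned}
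a&=d-j/2-1,\\
r&=\min\{s:\pi_j(s)\ge m_p\},\\
\bar r&=\min\{s:\pi_j(s)-\pi_j(s-1)\ge m_p\}.
\end{aligned}
\end{equation}
Then $r\le\bar r$.  At a vertex, $\pi_0(s)=\binom{d+s}{d}$ for integer~$s\ge0$.

We call the network \emph{regular} if the following conditions hold.
\begin{enumerate}
\item[(R1)] At every critical point of a hidden node, the Hessian along the
face is nonsingular and the other $d-j$ partial derivatives are nonzero.  Each
hidden node has one minimizer and one maximizer, its \emph{extreme points}.
Two hidden nodes share no critical points except vertices, where their
gradients are independent.
\item[(R2)] Let $p$ be a node and $x\in\Omega$, with $\nabla h_p(x)\ne0$.  None
of the functions $h_{p'}-h_{p'}(x)$ for $p'\ne p$, or $v\cdot W_p$ for
$v\ne0$, vanishes to infinite order at $x$ along the hypersurface
$\{h_p=h_p(x)\}$.
\item[(R3)] At an extreme point $x$ of~$p$, all entries of $W_p(x)$ are
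nonzero.  For $v\ne0$ and smooth~$\psi$, the order of $v\cdot W_p$ is at
most~$r$, and the order of $v\cdot W_p-(h_p-h_p(x))\psi$ is at most~$\bar r$.
\end{enumerate}

\begin{proposition}[Regularity is generic]
\label{prop:generic}
Suppose that every hidden width exceeds~$d$.  There is a degree~$\nu$,
depending only on the widths, with the following property.  Start from any
smooth network and add a polynomial of degree at most $\nu$ to each edge.  For
Lebesgue almost every choice of coefficients, the result is regular.
\end{proposition}

The proof is in Appendix~\ref{app:generic}.  We next describe $M_p$ for a
regular network.

\begin{proposition}[Interior levels]
\label{prop:interior}
A regular network is transversal, and its nodes have bounded densities.  The
matrix $M_p$ is uniformly positive definite on compact subsets of the interior
of~$I_p$, and on all of $I_p$ if $p$ is an input.
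\end{proposition}

\begin{proof}
By (R1), $\nabla h_p$ vanishes at finitely many points, all interior and
nondegenerate.  Consider a level hypersurface of $h_p$ away from them.  The set
where $\nabla h_{p'}$ is parallel to $\nabla h_p$ is null in this hypersurface.
Indeed, at a density point of that set, the tangential derivative of $h_{p'}$
would vanish to infinite order, contrary to (R2).  Fubini's theorem gives
transversality.

Near a zero of its gradient, $h_p$ is a constant plus $|y'|^2-|y''|^2$ in Morse
coordinates.  One of the two groups has dimension at least two, so its squared
norm has bounded density on a ball.  Hence so does the difference.
Lemma~\ref{lem:density} handles the rest of~$\Omega$.

An interior level separates the open cube, so it contains an interior point
with nonzero gradient.  A small chart around that point contributes to $M_p$ a
term that is continuous in the level and positive definite by (R2).  For an
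input, the same argument applies to every slice, including the two faces.
Compactness makes the bounds uniform.
\end{proof}

Near an extreme point $x$ of~$p$, we index levels by $z=|h_p-h_p(x)|$.

\begin{proposition}[End levels]
\label{prop:end}
At an extreme point of a regular network there are finitely many polynomial
maps $A_\alpha:\R\to\R^{m_p}$, with weights $0\le|\alpha|\le\bar r$, such that
\begin{equation}
\label{eq:end}
v^\top M_p(z)v\asymp z^a\sum_\alpha z^{2|\alpha|}\bigl(A_\alpha(z)\cdot v\bigr)^2
\end{equation}
for all $v$ and all small $z>0$.  Moreover:
\begin{enumerate}
\item $\lambda_{\min}(M_p(z))\asymp z^{a+2\bar r}$;
\item the derivatives $A_\alpha^{(b)}(0)$ with $|\alpha|+b\le r$ span
$\R^{m_p}$;
\item some fixed unit vector $v$ has $v^\top M_p(z)v\lesssim z^{a+2r}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Orient the coordinates so that $\Omega$ is locally $\{x_i\ge0:i>j\}$.  Write
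$z$ as its restriction to the face plus $\sum_{i>j}x_ic_i(x)$, with $c_i$
smooth and positive.  Apply the Morse lemma on the face and put $y_i=x_ic_i$
for $i>j$.  In these coordinates the domain has the same form, and
\[
z=\sum_{i\le j}y_i^2+\sum_{i>j}y_i .
\]
A function has order greater than $s$ exactly when it is $o(z^s)$ on the
domain, so orders are unchanged.

Choose weighted homogeneous polynomials $Y_\alpha$, of degrees $|\alpha|$, that
form a basis modulo the ideal generated by~$z$.  The products $z^bY_\alpha$
form a basis of all polynomials, and $\pi_j(s)-\pi_j(s-1)$ of the $Y_\alpha$
have degree at most~$s$.  The $Y_\alpha$ are independent on the part $\Gamma$
of $\{z=1\}$ lying in the domain.  Indeed, $\Gamma$ is a sphere or a polynomial
graph over a set with interior.  A nonzero combination vanishing there would be
divisible by $z-1$, and its top homogeneous part would be divisible by~$z$.

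Taylor expansion through weighted degree $\bar r$ defines the $A_\alpha$ by
\begin{equation}
\label{eq:taylor}
W_p=\sum_{|\alpha|\le\bar r}Y_\alpha(y)A_\alpha(z)+O(z^{\bar r+1/2}).
\end{equation}
Let $Q_z(v)$ be the sum in~\eqref{eq:end}.  By (R3), the vectors $A_\alpha(0)$
span, so
\begin{equation}
\label{eq:Q}
Q_z(v)\gtrsim z^{2\bar r}|v|^2 .
\end{equation}
The remainder in \eqref{eq:taylor}, paired with~$v$, is therefore
$O(\sqrt{zQ_z(v)})$.  The level $z$ is a weighted dilate of~$\Gamma$, and volume
scales as $z^{a+1}$.  Independence of the $Y_\alpha$ on $\Gamma$ now
gives~\eqref{eq:end}.

The lower bound in 1) is~\eqref{eq:Q}.  For the upper bound, take $v$
orthogonal to the $A_\alpha(z)$ with $|\alpha|<\bar r$, which number fewer
than~$m_p$.  Part 2) restates the first order condition in (R3).  For 3), take
$v$ orthogonal to the $A_\alpha^{(b)}(0)$ with $|\alpha|+b<r$, which also
number fewer than~$m_p$.
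\end{proof}

\subsection{Cancellation between nodes}

Let $\mathcal U_p$ be the space of all square-integrable functions of the form
$W_p\cdot g(h_p)$ with $g$ measurable.  Different nodes can cancel, for
instance by exchanging constants.  The next theorem confines near cancellation
to finitely many directions.

\begin{theorem}[Decoupling]
\label{thm:decouple}
For a regular network there are $c>0$ and a subspace of finite codimension
$N_0$ in $\bigoplus_p\mathcal U_p$ on which
\[
\Bigl\|\sum_pu_p\Bigr\|^2\ge c\sum_p\|u_p\|^2 .
\]
Consequently, for every~$G$, $\theta^\top H_G\theta\ge c\,\theta^\top
D_G\theta$ on a subspace of codimension at most~$N_0$.
\end{theorem}

Away from the vertices, Lemma~\ref{lem:density} makes the interaction between
two nodes compact.  This fails at a vertex that is extreme for several nodes,
because they can all concentrate there at the same scale.  We rescale such a
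vertex and show that any limiting cancellation is among polynomials.
Polynomials grow too quickly to arise as these limits.
Appendix~\ref{app:decouple} contains the proof.

\subsection{The condition number}

As in~\cite{wang}, we discard a number of eigenvalues that does not depend
on~$G$.  Fix any $N>N_0$, allow constants to depend on it, and put
\[
\kappa_G=\lambda_{\max}(H_G)/\lambda_N(H_G).
\]
Taking maxima over the extreme points of all hidden nodes, define
\begin{align*}
\gamma&=\max\,(a+2r),\qquad \bar\gamma=\max\,(a+2\bar r),\\
\gamma'&=\max\,\min\bigl\{a+2\bar r,\ a+2r+(2k+2-a)_+\bigr\}.
\end{align*}

\begin{theorem}[Growth of the condition number]
\label{thm:kappa}
For a regular network,
\[
G^{\gamma}\lesssim\kappa_G\lesssim G^{\gamma'},
\]
where $d/2-1\le\gamma\le\gamma'\le\gamma+2k+2$.  In particular,
$\kappa_G\asymp G^\gamma$ if each extreme point has $r=\bar r$ or $a\ge2k+2$.
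This includes every regular network with $L=2$ or $d\ge4k+6$.  In all cases,
$\mu([0,t])\asymp t^{1/\bar\gamma}$ as $t\to0$.
\end{theorem}

\begin{proof}
Bounded densities give $\lambda_{\max}(H_G)\lesssim G^{-1}$.  By (S1),
$\sum_lB_l^2\ge1/(k+1)$, so $\tr H_G\gtrsim1$.  Hence
$\lambda_{\max}(H_G)\asymp G^{-1}$.

Fix an extreme point of~$p$ and number the knots and splines from that end, so
that $t_l=l\delta$.  Take $v$ from part 3) of Proposition~\ref{prop:end}.  Set
$g_p=v\varphi$ with $\varphi$ in the span of $B_1,\ldots,B_N$, and set all other
blocks to zero.  On this $N$-dimensional space,
\begin{equation}
\label{eq:test}
\theta^\top H_G\theta\lesssim\int_0^{N\delta}z^{a+2r}\varphi^2\,dz
\lesssim\delta^{a+2r+1}|\theta|^2 .
\end{equation}
The min-max principle gives $\kappa_G\gtrsim G^\gamma$.

For the upper bound, Theorem~\ref{thm:decouple} reduces the task to showing
that $\lambda_1(D_G)\gtrsim G^{-\gamma'-1}$.  Fix a node, drop its index, and
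write $\mathcal D=\int g^\top Mg$.  Fix a small $\varepsilon>0$.  By
Proposition~\ref{prop:interior} and (S2),
\begin{equation}
\label{eq:middle}
\mathcal D\gtrsim\delta\sum\nolimits'|\theta_l|^2 ,
\end{equation}
where the sum covers all splines that meet the levels at distance at least
$\varepsilon/4$ from the ends.  For an input node it covers all splines.  It
remains to control $\theta_l$ for
$l\le l_0=\lfloor\varepsilon/2\delta\rfloor$ at each end of a hidden node.

Part 1) of Proposition~\ref{prop:end}, with (S2) on middle halves, gives
\begin{equation}
\label{eq:first}
\mathcal D\gtrsim\delta^{a+2\bar r+1}\sum_{l\le l_0}|\theta_l|^2 .
\end{equation}
This bound can be wasteful.  The weakest direction of $M(z)$ turns with~$z$,
and a spline of fixed degree need not be able to follow it.  We obtain a second
bound from the jumps.

Let $w_l=(\Delta^{k+1}\theta)_l$ and $J_l=[t_l-\delta/2,t_l+\delta/2]$.  On each
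half of~$J_l$, the function $A_\alpha\cdot g$ is a polynomial of bounded
degree.  By (S3), the two polynomials differ by
\[
\frac1{k!}\bigl(A_\alpha(z)\cdot w_l\bigr)\Bigl(\frac{z-t_l}{\delta}\Bigr)^k .
\]
Rescaling $J_l$ and using equivalence of norms on polynomials of bounded
degree, we get
\[
\int_{J_l}(A_\alpha\cdot g)^2\,dz
\gtrsim\delta\sum_b\delta^{2b}\bigl(A^{(b)}_\alpha(t_l)\cdot w_l\bigr)^2 .
\]
On $J_l$ we have $z^{a+2|\alpha|}\gtrsim(l\delta)^a\delta^{2|\alpha|}$.  For
small~$\varepsilon$, the spanning property in part 2) of
Proposition~\ref{prop:end} holds uniformly on $[0,\varepsilon]$.  Summing
\eqref{eq:end} over the $J_l$ therefore yields
\begin{equation}
\label{eq:jumps}
\mathcal D\gtrsim\delta^{a+2r+1}\sum_{l\le l_0}l^a|w_l|^2 .
\end{equation}

Now replace $\theta_l$ by zero for $l>l_0$.  This alters only the last $k+1$
terms of the sum.  Their weights are $O(\delta)$, so \eqref{eq:middle} controls
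them.  Thus \eqref{eq:jumps}, with the same left side, holds for the truncated
sequence.  For a finitely supported sequence and $b\ge0$, the dual Hardy
inequality~\cite{hardy} gives
\[
\sum_{l\ge1}l^{2b}|\theta_l|^2\le4\sum_{l\ge1}l^{2b+2}|(\Delta\theta)_l|^2 .
\]
Apply it $k+1$ times, and use $l^a\gtrsim\delta^{(2k+2-a)_+}l^{2k+2}$ for
$l\le l_0$.  The result is
\begin{equation}
\label{eq:second}
\mathcal D\gtrsim\delta^{a+2r+(2k+2-a)_++1}\sum_{l\le l_0}|\theta_l|^2 .
\end{equation}
Together, \eqref{eq:middle}, \eqref{eq:first}, and \eqref{eq:second} prove
$\kappa_G\lesssim G^{\gamma'}$.

If $L=2$, every hidden node has $m_p=1$, so $r=\bar r=0$.  If $d\ge4k+6$, then
$a\ge d/2-1\ge2k+2$.  Finally, by Propositions~\ref{prop:interior}
and~\ref{prop:end}, the levels with $\lambda_{\min}(M_p)\le t$ have total length
of order $t^{1/\bar\gamma}$.  Formula \eqref{eq:law} and (S4) transfer this
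order to $\mu([0,t])$.
\end{proof}

\begin{example}[Increasing networks]
If all edge derivatives are positive on their ranges, every extreme point is a
vertex.  Then $a=d-1$, and $r$ and $\bar r$ are the least integers with
$\binom{d+r}{d}\ge m_p$ and $\binom{d-1+\bar r}{d-1}\ge m_p$.  This gives
Table~\ref{tab:rates}.  The Kolmogorov width $2d+1$ falls in its third row when
$d\ge4$.

The bound $\kappa_G\gtrsim G^{d-1}$ needs neither regularity nor higher
smoothness.  If the edge derivatives lie between two positive constants, the
first $N$ splines of a hidden node are reached with probability $O(G^{-d})$.
Hence \eqref{eq:test} holds with $r=0$.  This applies uniformly to spline KANs
whose edge functions change with~$G$.
\end{example}

\section{Consequences for KAN Preconditioning}
\label{sec:precond}

Rescaling individual coefficients can compensate for a shortage of data near
the end of a range.  It cannot separate edges whose effects on the output are
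nearly proportional.  For a positive definite matrix~$P$, put
\[
\kappa_G(P)=\lambda_{\max}(P^{-1}H_G)/\lambda_N(P^{-1}H_G).
\]
Call $P$ \emph{edge-wise} if it has no entries between different edges.  Every
diagonal preconditioner is edge-wise.  So is the preconditioner induced by any
change of basis in the spline space of each edge.

\begin{proposition}[Edge-wise and node-wise preconditioning]
\label{prop:precond}
For a regular network:
\begin{enumerate}
\item Every edge-wise $P$ has $\kappa_G(P)\gtrsim G^{2r}$, for the exponent $r$
of any extreme point.  The constant does not depend on~$P$.
\item All but at most $N_0$ eigenvalues of $D_G^{-1}H_G$ lie in $[c,n_*]$.
Hence $\kappa_G(D_G)\lesssim1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Lambda=\lambda_{\max}(P^{-1}H_G)$, and let $E_G$ be the block diagonal of
$H_G$ by edges.  Restricting $H_G\preceq\Lambda P$ to each edge gives
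$E_G\preceq\Lambda P$.  On the test space used in~\eqref{eq:test},
\[
\theta^\top E_G\theta=\sum_qv_q^2\,\E\bigl[W_{p,q}^2\varphi(h_p)^2\bigr]
\gtrsim\delta^{a+1}|\theta|^2 .
\]
Here we used (S2), the density of order $z^a$, and the nonvanishing of the
entries of $W_p$ in (R3).  Thus
$\theta^\top H_G\theta\lesssim\delta^{2r}\Lambda\,\theta^\top P\theta$ on an
$N$-dimensional space, which proves 1).

The matrix $D_G$ is positive definite by Proposition~\ref{prop:interior}.
Part 2) follows from Theorem~\ref{thm:decouple} and $H_G\preceq n_*D_G$.
\end{proof}

If $L\ge3$ and the hidden widths are at least two, some extreme point has
$r\ge1/2$.  Every edge-wise preconditioner then leaves an unbounded condition
number.  The node-wise preconditioner is inexpensive on fine grids.  Ordered by
spline index, the block of $p$ has bandwidth $O(km_p)$, so it can be factored
in $O(Gk^2m_p^3)$ operations.  With step size $1/n_*$, preconditioned descent on
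the quadratic loss contracts all but $N_0$ eigendirections by at least the
factor $1-c/n_*$, on every grid.

\section{Discussion and Conclusion}
\label{sec:discussion}

\subsection{Conclusion}
A deep KAN of fixed width shows no asymptotic frequency bias among errors in
its own edge functions.  Its Hessian is nevertheless ill conditioned.  The
small eigenvalues are set by the ends of the ranges of hidden nodes, through
the exponents~\eqref{eq:exponents}.  The grid-independent bound known for one
layer returns at every depth once the edges leaving each node are normalized
jointly.

\subsection{Related Work}
The closest result is the single-layer bound of Wang \emph{et
al.}~\cite{wang}, which parallels the analysis of shallow perceptrons
in~\cite{hong}.  Tavory and Feder~\cite{tavory} identify the Fisher block of
one edge in a deep KAN and determine its rank.  They do not treat interactions
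between edges or eigenvalue asymptotics.  Convergence of gradient methods for
two-layer KANs is studied in~\cite{gao,pwang}, and multilevel training
in~\cite{southworth}.  Estimation and identification of nested additive models
are studied in~\cite{horowitz,shallow}.  Unit-wise approximations of the Fisher
matrix of a perceptron appear in~\cite{ollivier,amari}.  Those group the
incoming weights of a unit, whereas $D_G$ groups outgoing edges.

Several of our techniques are classical.  The step-function argument in
Theorem~\ref{thm:law} comes from the theory of locally Toeplitz
sequences~\cite{garoni}.  Compactness of conditional expectations is a standard
tool for additive models~\cite{breiman}, and directional differentiation is a
standard tool for sums of ridge functions~\cite{diaconis}.  Monomial counts
also govern kernel matrices in the flat limit~\cite{barthelme}.  The comparison
of $P$ with $E_G$ follows the argument for diagonal scaling in~\cite{sluis}.
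The codimension argument in Appendix~\ref{app:generic} is
Tougeron's~\cite{tougeron}.

\subsection{Limitations and Open Questions}
When an extreme point has both $a<2k+2$ and $r<\bar r$, the two exponents in
Theorem~\ref{thm:kappa} may differ, and we do not know the exact one.  The
matching bounds concern a fixed smooth network with spline increments, and
genericity is proved for hidden widths above~$d$.  The constants $c$ and $N_0$
come from compactness and are not explicit.  We study population loss on
uniform grids, in the linearization around the network.  Finite samples,
adaptive knots, and the residual term of the Hessian away from an exact fit
require further analysis.

\appendices
\section{Decoupling of nodes}
\label{app:decouple}

We first treat a vertex at which several nodes are extreme.

\begin{lemma}[Vertex inequality]
\label{lem:vertex}
Fix a vertex, and let $p$ range over the hidden nodes that are extreme there.
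There are $\varepsilon,c>0$ such that $\|\sum_pu_p\|^2\ge c\sum_p\|u_p\|^2$
whenever each $u_p\in\mathcal U_p$ is supported on the levels within
$\varepsilon$ of its value at the vertex.
\end{lemma}

\begin{proof}
Place the vertex at the origin of the positive orthant.  Put
$z_p=\pm(h_p-h_p(0))\ge0$ and $\zeta_p=\nabla z_p(0)$.  By (R1), the $\zeta_p$
have positive entries and are pairwise independent.  If the lemma fails, there
is a sequence of nonzero tuples $(u_p)$, with supports shrinking to the origin,
such that
\[
\Bigl\|\sum_pu_p\Bigr\|^2\le\eta\sum_p\|u_p\|^2,\qquad\eta\to0 .
\]
Extend the functions by zero to the orthant.

\emph{Choice of scale.}
For $i\in\mathbb Z$, let $R_i$ be the part of the orthant with
$2^i\le|x|<2^{i+1}$.  Put $e_i=\sum_p\int_{R_i}u_p^2$ and
$b_i=\int_{R_i}(\sum_pu_p)^2$.  Since $\sum_l2^{-|l|}=3$, summation over $i$
shows that some $i$ with $e_i>0$ satisfies
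\[
\sum_{l\in\mathbb Z}2^{-|l|}\bigl(e_{i+l}+b_{i+l}/\eta\bigr)\le6e_i .
\]
Set $s=2^i$, which tends to zero, and
$U_p(x)=s^{d/2}e_i^{-1/2}u_p(sx)$.  Then
\begin{equation}
\label{eq:growth}
\sum_p\int_{R_0}U_p^2=1,\qquad\sum_p\int_{R_l}U_p^2\le6\cdot2^{|l|},
\end{equation}
and $\sum_pU_p\to0$ in $L^2(R_l)$ for each~$l$.

\emph{Weak limits.}
Use the notation of Proposition~\ref{prop:end} for each node, with $j=0$, and
put
\[
w_{p,\alpha}(t)=s^{d/2+|\alpha|}e_i^{-1/2}A_\alpha(st)\cdot g_p(st).
\]
By \eqref{eq:end} and \eqref{eq:growth}, these functions are bounded in $L^2$
on compact subsets of $(0,\infty)$.  By \eqref{eq:taylor} and~\eqref{eq:Q},
\begin{equation}
\label{eq:blowup}
U_p=\sum_\alpha Y_\alpha\Bigl(\frac{y(sx)}s\Bigr)
w_{p,\alpha}\Bigl(\frac{z_p(sx)}s\Bigr)+o(1)
\end{equation}
in each $L^2(R_l)$.  Locally in $C^1$, we have $z_p(sx)/s\to\zeta_p\cdot x$ and
$y(sx)/s\to Z_px$, where $Z_p=\operatorname{diag}(\zeta_p)$.  Pass to a
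subsequence on which every $w_{p,\alpha}$ has a local weak limit
$\bar w_{p,\alpha}$.  By Lemma~\ref{lem:density} with $e=1$, $U_p$ converges
weakly on each $R_l$ to
\[
\bar U_p(x)=\sum_\alpha Y_\alpha(Z_px)\,\bar w_{p,\alpha}(\zeta_p\cdot x),
\]
and $\sum_p\bar U_p=0$.

\emph{The limits vanish.}
Let $\mathfrak a_p$ be the ideal of constant-coefficient differential operators
generated by derivatives in directions orthogonal to~$\zeta_p$.  Choose an
integer $b$ larger than the degrees of all the $Y_\alpha$ in use.  Then
$\mathfrak a_p^b$ annihilates $\bar U_p$ as a distribution on the open orthant.
Since $\sum_p\bar U_p=0$, so does
\[
\mathfrak a_p^b+\prod_{p'\ne p}\mathfrak a_{p'}^b .
\]
The common complex zeros of the symbols in this ideal lie on the line through
$\zeta_p$ and on the line through some other $\zeta_{p'}$.  These lines meet
only at zero.  By the Nullstellensatz, the ideal contains all derivatives of
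sufficiently high order, so $\bar U_p$ is a polynomial.

A nonzero polynomial has $\int_{R_l}\bar U_p^2\gtrsim2^{ld}$ as $l\to\infty$.
This contradicts \eqref{eq:growth}, whose upper bounds pass to weak limits.
Hence $\bar U_p=0$.  Independence of the $Y_\alpha$ on level sets gives
$\bar w_{p,\alpha}=0$.

Finally, apply Lemma~\ref{lem:density} with $e=2$ to~\eqref{eq:blowup}.  It
gives $\int_{R_0}U_pU_{p'}\to0$ for $p\ne p'$.  Therefore
$\int_{R_0}(\sum_pU_p)^2\to1$, whereas this integral tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:decouple}]
Suppose that the theorem fails.  We can then choose, inductively, an
orthonormal sequence of tuples $(u_p^n)_p$ with $\|\sum_pu_p^n\|\to0$.  The
sequence is weakly null.  On any compact set of levels covered by
Proposition~\ref{prop:interior}, the map $u_p\mapsto g_p$ is bounded
into~$L^2$.  Hence $g_p^n\to0$ weakly there.

Let $\Sigma_p$ consist of the extreme points of $p$ and the zeros of
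$\nabla h_p$.  It is finite, and we take it empty for an input.  Let
$K\subset\Omega\setminus\Sigma_p$ be compact.  Let $Z\subset K$ be closed and
null in every level hypersurface of~$h_p$, and let $Z_\eta$ be its
$\eta$-neighborhood.  We claim that
\begin{equation}
\label{eq:noconc}
\int_{K\cap Z_\eta}u_p^2\le o(1)\,\|u_p\|^2\qquad(\eta\to0),
\end{equation}
uniformly on $\mathcal U_p$.  Cover $K$ by finitely many compact charts with
first coordinate~$h_p$.  The measures of the slices of the closure of $Z_\eta$
are upper semicontinuous in the level and decrease to zero.  By compactness
they do so uniformly.  Fubini's theorem and the $L^2$ bound on $g_p$
give~\eqref{eq:noconc}.

Next let $p\ne p'$, and let $\chi$ be bounded and zero near
$\Sigma_p\cap\Sigma_{p'}$.  Then
\begin{equation}
\label{eq:cross}
\int_\Omega\chi\,u_p^nu_{p'}^n\to0 .
\end{equation}
Indeed, a small ball around a point lying in just one of the two sets
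contributes arbitrarily little, by Cauchy-Schwarz and \eqref{eq:noconc} for the
other node.  Outside these balls, the set where the two gradients are parallel
is null in every level hypersurface, as shown in the proof of
Proposition~\ref{prop:interior}.  A small neighborhood of it also contributes
arbitrarily little.  Lemma~\ref{lem:density} applies on what remains.

Fix $\varepsilon$ small enough for Lemma~\ref{lem:vertex} at every vertex.
Split $u_p^n$ by level into at most three parts.  For each vertex $x$ that is
extreme for~$p$, let $u_{p,x}^n$ be its restriction to
$\{|h_p-h_p(x)|<\varepsilon\}$.  Let $\tilde u_p^n$ be the remainder.  For
small~$\varepsilon$, parts attached to different vertices have disjoint
supports, as do different parts of one node.

By (R1), every point of $\Sigma_p\cap\Sigma_{p'}$ is a vertex extreme for both
nodes, and $\tilde u_p^n$ vanishes near it.  So \eqref{eq:cross} removes every
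cross term that involves a remainder:
\[
\Bigl\|\sum_pu_p^n\Bigr\|^2
=\sum_p\|\tilde u_p^n\|^2+\sum_x\Bigl\|\sum_pu_{p,x}^n\Bigr\|^2+o(1).
\]
By Lemma~\ref{lem:vertex}, the right side is at least $\min(1,c)-o(1)$.  The
left side tends to zero, a contradiction.
\end{proof}

\section{Generic regularity}
\label{app:generic}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
Let $\beta$ collect the added coefficients.  Let $\tau(x,\beta)$ list the Taylor
coefficients through degree $\nu$ of each edge function, at the argument it
receives from input~$x$.  We call $\tau$ the jet.  The map
$(x,\beta)\mapsto(x,\tau)$ is a diffeomorphism.  To invert it, proceed layer by
layer: once the argument of an edge is known, its jet is an invertible affine
function of its coefficients.

We use the following consequence repeatedly.  If $F$ is a face and $Z$ is a
semialgebraic set of jets with codimension greater than $\dim F$, then for
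almost every $\beta$ no $x\in F$ has its jet in~$Z$.  Indeed, the exceptional
$\beta$ form a smooth image of $F\times Z$, whose dimension is too small.  The
Taylor coefficients of the centered nodes and of the $W_p$, in degrees
below~$\nu$, are polynomials in the jet.

\emph{Uniqueness of extreme points.}
For a hidden node~$p$, let $\omega$ be the row of derivatives of $h_p$ with
respect to the first hidden layer.  It is a coordinate row times a product of
matrices whose entries are distinct jet coordinates.  If $\omega=0$, then at
some step a nonzero row is annihilated by the next matrix.  This has
codimension equal to a hidden width, which exceeds~$d$.  Hence, for almost
every~$\beta$, $\omega$ vanishes nowhere on~$\Omega$.

The function $\beta\mapsto\min_\Omega h_p$ is locally Lipschitz, so it is
differentiable almost everywhere.  At such a~$\beta$, its gradient equals
$\nabla_\beta h_p(x)$ for every minimizer~$x$.  This gradient contains the
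entries $\omega_q$ and $\omega_qx_i$, from the constant and linear coefficients
of the first layer.  They determine~$x$.  Maximizers are handled in the same
way.

\emph{The rest of (R1), and (R3).}
Fix $p$ and a face of dimension~$j$.  Among jets with $\omega\ne0$, criticality
imposes $j$ independent linear conditions on the first-layer derivatives.
These jets form a vector bundle over a Zariski open subset of a vector space,
hence an irreducible variety of codimension~$j$.

Each remaining requirement says that a matrix of polynomials in the jet has
full rank.  For the last requirement of (R3), the matrix lists the Taylor
coefficients, through weighted degree~$\bar r$, of the entries of $W_p$ and of
the products of $h_p-h_p(x)$ with the monomials of weighted degree at most
$\bar r-1$.  If a requirement holds at one jet of the variety, it fails only in
codimension greater than~$j$.  It therefore suffices to give examples.

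Center $x$ at zero.  Compute $z=\sum_{i\le j}x_i^2+\sum_{i>j}x_i$ in one
first-layer node, and pass it to $p$ along identity edges.  Let $d$ other nodes
in each layer up to that of $p$ copy the inputs.  Then $\omega\ne0$, and the
nondegeneracy conditions in (R1) hold.  Any prescribed hidden node $p'\ne p$
can be arranged to copy~$x_1$.  It is then not critical if $j\ge1$, and its
gradient is independent of $\nabla z$ if $j=0$.

If $p$ is in the last hidden layer, $W_p=1$ and (R3) is immediate.  Otherwise,
let the next layer compute linear forms $\xi_q\cdot x$, and let the rest of the
network sum their exponentials.  Then $W_p=(e^{\xi_q\cdot x})_q$.  Truncated
exponentials span every space of truncated Taylor series.  We can therefore
choose $m_p$ of them that are independent in any given quotient of dimension at
least~$m_p$.  By~\eqref{eq:exponents}, both quotients in (R3) are large enough.

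\emph{Condition (R2).}
Fix $p$ and consider only jets with $\nabla h_p\ne0$.  Center all nodes and work
with formal power series in~$x$.  The quotient by $h_p$ is an integral domain.
Condition (R2) says that, in this quotient, the other nodes are nonzero and the
entries of $W_p$ are linearly independent.  We first show that every finite jet
has an extension with these properties.  All monomials added below have degree
$b$ larger than that of the given jet.

Process the hidden nodes in order, keeping all processed nodes and inputs
pairwise coprime.  For a new node~$q$, choose two nodes $p_1,p_2$ in the
preceding layer.  By changing their edges into~$q$, add
$c_1h_{p_1}^b+c_2h_{p_2}^b$ to~$h_q$.  No prime divides both $h_{p_1}$ and
$h_{p_2}$.  So each of the finitely many prime factors of the earlier nodes
divides the new $h_q$ only for $(c_1,c_2)$ in a proper affine subspace.  Choose
a pair outside these subspaces.  At the end, all other nodes are nonzero
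modulo~$h_p$.

Next, write $f_q=\partial f/\partial h_q$.  We make the $f_q$ of each layer
independent modulo~$h_p$, working from the output, where $f_q=1$, down to the
layer after~$p$.  Suppose that $\sum_qv_qf_q=0$ in the current layer, and fix
$q$ with $v_q\ne0$.  Choose $q'$ in the following layer, so that $f_{q'}\ne0$ by
induction.  Add the monomial $t^b$ to the edge from $q$ to~$q'$.  As a function
of the current layer, the output changes by $h_q^bf_{q'}$ plus a multiple of
$h_q^{2b}$.  Its derivative in direction $v$ becomes
\[
h_q^{b-1}\bigl(b\,v_qf_{q'}+h_q\,\partial_vf_{q'}+h_q^b\rho\bigr)
\]
for some series~$\rho$.  This is nonzero modulo $h_p$ for all large~$b$.
Indeed, fix a nonzero Taylor coefficient of $f_{q'}$ in the quotient.  For
large~$b$, the same coefficient of the bracket is a nonconstant affine function
of~$b$.

Every nonvanishing and independence statement already achieved is witnessed in
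finite degree, so it survives for large~$b$.  For the same reason, no new
relation appears in the current layer.  The space of relations thus loses a
dimension, and repetition removes it.

Finally, let $Z_\nu$ be the set of jets for which (R2) fails when all series
are truncated below degree~$\nu$.  It is Zariski closed among jets with
$\nabla h_p\ne0$.  For $\nu'>\nu$, the set $Z_{\nu'}$ lies over~$Z_\nu$.  The
preimage of each irreducible component of $Z_\nu$ is irreducible.  By the
extensions just built, it is not contained in $Z_{\nu'}$ once $\nu'$ is large.
The codimension of $Z_\nu$ therefore tends to infinity.  Choose $\nu$ so that
it exceeds $d$ for every node and so that the jet determines all the Taylor
coefficients used in (R1) and (R3).
\end{proof}

\end{document}
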